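\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Research Joint Ventures and Financial Constraints:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brunner, Letina and Schmutzler determine when a research joint venture (RJV)
makes innovation more likely than R\&D competition. They study pure-strategy
equilibria of a symmetric duopoly with project choice, under regularity
conditions on profits and with budgets so small that both competitors borrow.
This paper gives a short proof of their central result, in full and under the
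same assumptions. One lemma shows that a firm and an RJV follow the same rule:
fund a project when its value exceeds its cost times a shadow price of funds.
The comparison of innovation probabilities and of R\&D spending then takes a
few lines.
\end{abstract}

\vspace{4mm}
\begin{tabular}{ll}
\textbf{JEL Codes:} & L13, L24, O31 \\
\textbf{Keywords:} & Research Joint Ventures, Project Choice,\\
& Financial Constraints, Shadow Prices
\end{tabular}

\newpage
\section{Introduction}

Rivals who search for the same innovation often try the same approaches. This
is particularly expensive when they pay for research with borrowed money. A
research joint venture (RJV) removes the overlap, but it also removes each
member's chance of getting ahead of the other. A competition authority needs to
know which effect prevails.

\citet{bls}, henceforth BLS, answer this question for a symmetric duopoly in
which both firms borrow when they conduct research separately. If product market
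competition is soft, the RJV raises the probability of innovation. Otherwise it
does so exactly when both the budget and the interest rate exceed explicit
thresholds, and then it spends no more than the two competitors would. This is
their Proposition~1, the central result of their paper.

I give a shorter proof of that result. The starting point is that a firm
responding to its rival and an RJV face the same decision problem, with
different project values and budgets. The only obstacle to solving it project by
project is the kink in the cost of funds. Replacing this cost by a supporting
line removes the obstacle. The slope $\lambda$ of the line is a shadow price of
funds. It equals $1$ for an investor with money left over and $1+\rho$ for one
who borrows at the rate $\rho$. The competitors borrow, so their shadow price is
as high as it can be. The RJV can therefore explore more projects only if it
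values success more or has a lower shadow price, and a lower shadow price means
that it does not borrow.

Section~\ref{SecLit} compares the argument with earlier work.
Section~\ref{SecModel} recalls the model, and Section~\ref{SecEffects} states
the lemma and the main result. Section~\ref{SecFurther} applies the same proof to
mergers, spillovers and licensing. Section~\ref{SecConclusion} sums up. The
proofs, which rely on no result of BLS, are in Appendix~\ref{SecProofs}.

\section{Relation to the Literature}\label{SecLit}

The model, the equilibrium portfolios and the main result are due to BLS. The
contribution here is the proof.

\textbf{RJVs and project choice:} The classical theory of research cooperation
emphasizes spillovers \citep{katz,daj,kmz}. BLS instead add financial
constraints to the project choice framework of \citet{letina} and \citet{lss}.
Without such constraints, payoffs are additive across projects, so each project
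can be treated separately. Lemma~\ref{LemHurdle} below restores this property.

\textbf{The existing proof:} The only earlier proof I know is that of BLS, which
passes through seven lemmas.\footnote{I refer throughout to the arXiv version of
March 2024.} They eliminate strategies that stay within the budget (Lemma~A.1).
They verify a family of equilibria and separately exclude all others, each time
distinguishing three ranges of projects (Lemma~1). They reduce the RJV's problem
to the choice of a cut-off and sign a derivative in three budget regimes
(Lemma~2). Lemmas~A.2--A.5 and a cost calculation then deliver the comparison.
Here, one chain of inequalities gives optimality and uniqueness for the firms and
for the RJV. The three budget regimes shrink to one sentence, which selects
$\lambda$, and the RJV's cut-off is never computed.

\textbf{Multipliers and capital rationing:} The tool is classical. Selecting the
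set on which one function exceeds a multiple of another is the argument of
\citet{np}. \citet{ls} use such a multiplier to ration capital, and
\citet{everett} shows that multipliers certify optimality over arbitrary choice
sets; see also \citet{kaplan}. The case $\lambda=1+\rho$ of the supporting-line
inequality also appears as a step in the proof of Lemma~A.1 of BLS. The
simplification comes from letting $\lambda$ vary and applying the inequality to
all portfolios.

\section{Model}\label{SecModel}

There are two symmetric firms and a set $[0,1)$ of research projects. Exactly one
project yields the innovation. Its location is unknown and uniformly distributed.
Project $\theta$ costs $C(\theta)$, where $C$ is differentiable and strictly
increasing, $C(0)=0$ and $C(\theta)\to\infty$ as $\theta\to1$. A
\emph{portfolio} is a measurable set $S\subseteq[0,1)$. As in BLS, portfolios
that differ by a null set are identified. Write
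\[
x(S)=\int_S C(\theta)\,d\theta\in[0,\infty],\qquad K(\theta)=x([0,\theta)).
\]
The function $K$ is strictly increasing.

A firm innovates if its portfolio contains the successful project. Its product
market profit is $\pi_{t_it_j}$, where $t_i,t_j\in\{0,I\}$ record whether the
firm and its rival have the innovation.

\begin{assumption}[Profits]\label{AssProfit}
Profits are non-negative and satisfy
\[
\pi_{I0}\geq\pi_{II}\geq\pi_{00}\geq\pi_{0I}
\qquad\text{and}\qquad
\pi_{I0}-\pi_{00}\geq\pi_{II}-\pi_{0I}.
\]
\end{assumption}

Denote the values of escaping competition, of catching up and of innovating
jointly by
\[
a=\pi_{I0}-\pi_{00},\qquad b=\pi_{II}-\pi_{0I},\qquad w=2(\pi_{II}-\pi_{00}).
\]
Assumption~\ref{AssProfit} gives $a\geq b\geq w/2\geq0$.

\begin{definition}[Competitive regimes]
Competition is \textbf{soft} if $\pi_{I0}-\pi_{II}<w/2$, \textbf{intense} if
$\pi_{I0}-\pi_{II}>b$, and \textbf{moderate} otherwise.
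\end{definition}

Since $\pi_{I0}-\pi_{II}=a-w/2$, competition is soft when $w>a$, and moderate or
intense when $w\leq a$.

Each firm has a budget $B\geq0$ and pays interest at the rate $\rho>0$ on any
spending beyond it. Define $\theta_2\leq\theta_1$ by
\[
(1+\rho)C(\theta_1)=a,\qquad (1+\rho)C(\theta_2)=b.
\]

\begin{assumption}[Small budgets]\label{AssBudget}
$B<K(\theta_2)$.
\end{assumption}

Under \emph{R\&D competition}, the firms choose portfolios $S_1$ and $S_2$
simultaneously. Each maximizes its expected profit net of research costs and
interest. Equilibrium always means Nash equilibrium in pure strategies. An
\emph{RJV} has the budget $2B$, borrows at the same rate and chooses one portfolio
to maximize the sum of the two net profits. If it succeeds, both firms obtain the
innovation.

In both cases, up to a term that the decision maker cannot influence, the payoff
from a portfolio $S$ is
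\begin{equation}\label{EqU}
U(S)=\int_S v(\theta)\,d\theta-x(S)-\rho\max\{x(S)-\beta,0\}.
\end{equation}
Here $\beta$ is the budget, and $v(\theta)$ is the gain from having funded
$\theta$ if it turns out to be the successful project. For firm $i$, we have
$\beta=B$, with $v=b$ on the rival's portfolio $S_j$ and $v=a$ elsewhere. For the
RJV, we have $\beta=2B$ and $v=w$ everywhere.

\section{Innovation Effects of an RJV}\label{SecEffects}

\subsection{A Common Investment Rule}

The first result solves problem \eqref{EqU} for all decision makers at once.

\begin{lemma}[Shadow price of funds]\label{LemHurdle}
Let $\beta\geq0$, and let $v$ be measurable with finitely many values. There is
a $\lambda\in[1,1+\rho]$ such that
$S_\lambda=\{\theta: v(\theta)>\lambda C(\theta)\}$ is the unique maximizer of
$U$ and
\begin{equation}\label{EqSlack}
x(S_\lambda)<\beta\ \Rightarrow\ \lambda=1,
\qquad
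x(S_\lambda)>\beta\ \Rightarrow\ \lambda=1+\rho.
\end{equation}
\end{lemma}

Thus the investor behaves as if unlimited funds were available at the unit price
$\lambda$. This price can lie strictly between the prices of internal and
external funds only if the budget is spent exactly.

\subsection{Portfolios under Competition and in an RJV}

Assumption~\ref{AssBudget} forces a competing firm's shadow price to be $1+\rho$,
whatever the rival does. This identifies all equilibria.

\begin{corollary}[Equilibria under R\&D competition]\label{CorComp}
Under Assumptions~\ref{AssProfit} and~\ref{AssBudget}, a pair of portfolios is
an equilibrium if and only if both firms fund the projects in $[0,\theta_2)$,
exactly one funds each project in $[\theta_2,\theta_1)$, and neither funds any
other project. In particular, equilibria exist, and in each of them the
innovation probability is $\theta_1$ and each firm's research costs exceed $B$.
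\end{corollary}

For the RJV, $v$ is constant, so $S_\lambda$ is an interval.
Lemma~\ref{LemHurdle} therefore says that its unique optimal portfolio is
$[0,\theta^*)$, where, for some $\lambda\in[1,1+\rho]$,
\begin{equation}\label{EqRJV}
\begin{gathered}
C(\theta^*)=w/\lambda,\\
K(\theta^*)<2B\ \Rightarrow\ \lambda=1,
\qquad
K(\theta^*)>2B\ \Rightarrow\ \lambda=1+\rho.
\end{gathered}
\end{equation}
The RJV innovates with probability $\theta^*$.

\subsection{Comparing Competition and Cooperation}

The thresholds of BLS are
\[
\bar B(\rho)=\frac{K(\theta_1)}{2},\qquad
\bar\rho=\frac{a-w}{w}
=\frac{\pi_{I0}-2\pi_{II}+\pi_{00}}{2(\pi_{II}-\pi_{00})},
\]
with $\bar\rho=\infty$ if $w=0$.

\begin{proposition}[Brunner, Letina and Schmutzler]\label{PropMain}
Let Assumptions~\ref{AssProfit} and~\ref{AssBudget} hold, and compare the RJV
with any pure-strategy equilibrium under R\&D competition.
\begin{enumerate}[label=(\roman*)]
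\item With soft competition, the RJV has a strictly higher innovation
probability.
\item With moderate or intense competition:
\begin{enumerate}[label=(\alph*)]
\item The RJV has a strictly higher innovation probability if and only if
$B>\bar B(\rho)$ and $\rho>\bar\rho$.
\item Whenever it has a strictly higher innovation probability, it has strictly
lower total R\&D spending, whether or not interest is counted.\footnote{BLS state
(b) with a weak inequality, although their calculation also gives the strict one.}
\end{enumerate}
\end{enumerate}
\end{proposition}

The proposition amounts to comparing $w/\lambda$ with $a/(1+\rho)$. With soft
competition, the RJV values success more and its funds are no more expensive.
Otherwise it can come out ahead only through a lower shadow price. It must then
stay within its budget, which explains both the budget threshold and the fall in
spending. The interest threshold says that the competitors' marginal project is
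worth more to the RJV than it costs in internal funds.

\section{Further Applications}\label{SecFurther}

The proofs use profits only through the payoff \eqref{EqU} and the inequalities
$a\geq b\geq0$ and $w\geq0$. Three variants studied by BLS merely change these
numbers.

\textbf{Mergers:} Replace the RJV by a merged firm with budget $2B$, which earns
$\pi_I$ with the innovation and $\pi_0<\pi_I$ without it. Then $w$ becomes
$\pi_I-\pi_0$.

\textbf{Spillovers:} Suppose that a sole innovator's discovery reaches the rival
with probability $\sigma$. Then $a$ becomes $(1-\sigma)a+\sigma w/2$, and $b$
becomes $(1-\sigma)b$.

\textbf{Licensing:} Suppose that a sole innovator can offer a license that yields
industry profits $2\pi_{II}+\Delta$ and leaves $\pi_{0I}$ to the rival. Then $a$
becomes $\max\{a,\,2\pi_{II}+\Delta-\pi_{0I}-\pi_{00}\}$.

Under Assumption~\ref{AssProfit}, each substitution preserves $a\geq b\geq0$ and
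$w\geq0$. Proposition~\ref{PropMain} therefore holds in each variant, provided
that Assumption~\ref{AssBudget} holds for the new values. Cases (i) and (ii) are
then to be read as $w>a$ and $w\leq a$, and the thresholds are computed from the
new values.

\section{Conclusion}\label{SecConclusion}

In the model of BLS, financing conditions affect a portfolio through a single
number, the shadow price of funds. With small budgets, R\&D competition drives
this price to its upper bound, while an RJV may keep it lower. This observation
yields their comparison of innovation probabilities and their result on R\&D
spending together.

\newpage
\appendix
\section{Proofs}\label{SecProofs}

\subsection{Proof of Lemma~\ref{LemHurdle}}

The cost $x(S_\lambda)$ is continuous in $\lambda\in[1,1+\rho]$ by bounded
convergence: $C\leq\max v$ on $S_\lambda$, and for each $\lambda$ the tie
$v=\lambda C$ occurs at only finitely many projects. Take $\lambda=1$ if the
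resulting cost is at most $\beta$; failing that, take $\lambda=1+\rho$ if the
resulting cost is at least $\beta$; otherwise solve $x(S_\lambda)=\beta$ by the
intermediate value theorem. Then \eqref{EqSlack} holds.

Since $0\leq\lambda-1\leq\rho$, every real number $y$ satisfies
\[
\rho\max\{y-\beta,0\}\geq(\lambda-1)(y-\beta),
\]
and by \eqref{EqSlack} equality holds at $y=x(S_\lambda)$. Portfolios of infinite
cost have payoff $-\infty$. For every other portfolio $S$,
\[
U(S)\leq\int_S(v-\lambda C)\,d\theta+(\lambda-1)\beta
\leq\int_{S_\lambda}(v-\lambda C)\,d\theta+(\lambda-1)\beta
=U(S_\lambda).
\]
The integrand is positive on $S_\lambda$ and negative almost everywhere else, so
the second inequality is strict unless $S=S_\lambda$ up to a null set. \qed

\subsection{Proof of Corollary~\ref{CorComp}}

Fix any portfolio $S_j$ and apply Lemma~\ref{LemHurdle} to firm $i$. Since
$v\geq b$ and $\lambda\leq1+\rho$, the unique best response contains
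$[0,\theta_2)$. By Assumption~\ref{AssBudget} it costs more than $B$, so
\eqref{EqSlack} gives $\lambda=1+\rho$. The best response is therefore
\[
\{\theta: v(\theta)>(1+\rho)C(\theta)\}
=[0,\theta_2)\cup\bigl([\theta_2,\theta_1)\setminus S_j\bigr].
\]
Two portfolios are best responses to each other exactly when they have the stated
form. An example is $S_1=[0,\theta_1)$ and $S_2=[0,\theta_2)$. \qed

\subsection{Proof of Proposition~\ref{PropMain}}

By Corollary~\ref{CorComp}, the RJV has a strictly higher innovation probability
if and only if $\theta^*>\theta_1$. Let $\lambda$ be its shadow price in
\eqref{EqRJV}.

\medskip\noindent
(i) If $w>a$, then $C(\theta^*)=w/\lambda>a/(1+\rho)=C(\theta_1)$, so
$\theta^*>\theta_1$.

\medskip\noindent
(ii) Let $w\leq a$. The conditions $B>\bar B(\rho)$ and $\rho>\bar\rho$ can be
written as
\begin{equation}\label{EqCond}
K(\theta_1)<2B\qquad\text{and}\qquad C(\theta_1)<w.
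\end{equation}
(If $w=0$, the second condition fails in either form.)

Suppose $\theta^*>\theta_1$, that is, $w/\lambda>a/(1+\rho)$. As $w\leq a$, this
rules out $\lambda=1+\rho$, so $K(\theta^*)\leq2B$ by \eqref{EqRJV}. Hence
\[
K(\theta_1)<K(\theta^*)\leq2B
\qquad\text{and}\qquad
C(\theta_1)<C(\theta^*)\leq w,
\]
which gives \eqref{EqCond}. Moreover, the RJV spends at most $2B$ and pays no
interest, while the competitors' research costs alone exceed $2B$ by
Corollary~\ref{CorComp}. This proves (b) and the ``only if'' part of (a).

Conversely, suppose that \eqref{EqCond} holds and $\theta^*\leq\theta_1$. Then
$K(\theta^*)<2B$, so \eqref{EqRJV} gives $\lambda=1$ and
$C(\theta^*)=w>C(\theta_1)$, a contradiction. \qed

\end{document}
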